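# Matroid Intersection Cover by a Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Im, Moseley and Pruhs gave a polynomial-time $O(1)$-approximation for covering a set by common independent sets of $O(1)$ matroids of standard types. We give a short proof that applies to any $k$ loopless matroids with independence oracles and uses at most $1+\sum_i(\alpha_i-1)$ sets, where $\alpha_i$ is the cover number of the $i$th matroid. We number the classes of an optimal cover of each matroid, color each element by the sum of its numbers, and repair a monochromatic circuit by permuting numbers on it. Every repair increases the sum of the squared colors. The bound, and a polynomial-time algorithm attaining it, were obtained recently by others; our contribution is the simpler proof. We also give a short proof of the partition decomposition theorem of Im, Moseley and Pruhs for graphic, laminar and transversal matroids and gammoids, given their usual representations.

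*Keywords:* Set Cover, Matroid, Matroid Intersection, Local Search

## 1. Introduction

Let $X$ be a set of $n\ge1$ elements. The **cover number** $\alpha(M)$ of a matroid $M$ on $X$ is the least number of independent sets whose union is $X$. The subject of this paper is the corresponding problem for several matroids.

> **Matroid Intersection Cover Problem:** Given matroids $M_1,\dots,M_k$ on $X$, cover $X$ with as few sets as possible, each independent in all $k$ matroids.

All matroids are assumed to be loopless, since otherwise no cover exists. They are accessed through independence oracles, which the usual representations of the standard matroids provide in polynomial time. We write $\alpha_i=\alpha(M_i)$ and $\alpha^*=\max_i\alpha_i$. Every feasible cover has at least $\alpha^*$ sets.

### 1.1. Background

Edmonds [7] solved the case $k=1$. Im, Moseley and Pruhs [8] showed that a constant approximation ratio is achievable in polynomial time when $k$ is constant and each matroid is graphic, laminar, transversal or a gammoid. Their proof has two steps. The first replaces each matroid by a partition of $X$ (their Theorem 2), and the second colors $X$ greedily using these partitions (their Theorem 3). The approximation ratios follow (their Corollaries 4 and 5). The partitions are of the following kind.

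**Definition 1** ([8]). *A $(b,c)$-decomposition of a matroid $M$ is a partition of $X$ into parts of size at most $c\,\alpha(M)$, such that every set with at most one element in each part is a union of $b$ independent sets.*

Later work extended the approximation to arbitrary matroids. The simplest proof we know of is that of Bérczi, Chandrasekaran, Chekuri, Liu and Ravi [5]. We compare it with ours in Section 2.

### 1.2. Our Results

We reprove all four statements of [8], with the same or better constants. Section 3 proves the main theorem from one exchange lemma and one identity.

**Theorem 2.** *There is a polynomial-time algorithm that, given independence oracles for loopless matroids $M_1,\dots,M_k$ on $X$, partitions $X$ into at most $1+\sum_{i=1}^k(\alpha_i-1)$ common independent sets.*

This number is at most $k\alpha^*$, which gives the first corollary.

**Corollary 3.** *Matroid intersection cover for $k$ loopless matroids with independence oracles has a polynomial-time $k$-approximation algorithm.*

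This contains Corollaries 4 and 5 of [8]. In particular, for $k$ graphic, laminar or transversal matroids and $\ell$ gammoids, the ratio is $k+\ell$ in place of $O((k+\ell)18^\ell)$. The next corollary is Theorem 3 of [8].

**Corollary 4.** *If each $M_i$ has a $(b_i,c_i)$-decomposition, then the cover of Theorem 2 has size at most*
$$\Big(\prod_i b_i\Big)\Big(1+\sum_i(c_i\alpha_i-1)\Big)\le\Big(\prod_i b_i\Big)\Big(\sum_i c_i\Big)\alpha^*.$$

Our algorithm never computes a decomposition. The decompositions are of interest in their own right, however, so Section 4 gives a separate short proof of the following theorem.

**Theorem 5.** *For loopless matroids, the following can be computed in polynomial time:*

- *a $(1,2)$-decomposition of a graphic matroid, given its graph;*
- *a $(1,1)$-decomposition of a transversal matroid, given its bipartite graph;*
- *a $(1,2)$-decomposition and a $(2,1)$-decomposition of a gammoid, given its directed graph;*
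- *a $(1,2)$-decomposition of a laminar matroid, given its laminar family and capacities.*

This contains Theorem 2 of [8], which has $(18,1)$ for gammoids and $(1,3)$ for laminar matroids.

## 2. Related Results

**Covers.** Aharoni and Berger [1] proved by topological methods that $2\alpha^*$ sets suffice for two matroids. The bound in Theorem 2 is due to Aharoni, Berger, Joó, Kotlar and Ziv [2]. As described in [5], they enlarge the ground set and choose one partition into bases per matroid so that the partitions are jointly lexicographically optimal, which does not give an efficient algorithm. Arndt, Geelen and Swamy [3] attained the bound in polynomial time when all but one of the matroids are given by linear representations. For arbitrary matroids, a ratio of $4k-2$ was obtained in [4], and Theorem 2 itself was first proved in [5].

The algorithm of [5] pins each colored element to a numbered bin in every matroid, and keeps the pins extendable to partitions of $X$. It tracks the lowest bin that each uncolored element can still occupy. It accepts or rejects elements in rounds, by solving matroid union problems with the pins contracted. Its key lemma, that elements lying in their lowest bins are independent, rests on Krogdahl's unique matching lemma [11].

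Our proof owes two ideas to this work. The extremal choice of one partition per matroid comes from [2]. The exchange along a shortest cycle inside a circuit (Lemma 6) comes from the proof of Lemma 2.1 of [5], although we verify it directly. We also make no claim to the idea of adding up bin numbers, which underlies the count of rejections in [5].

What we add is the quadratic potential. It makes the exchange itself a polynomial-time algorithm, so that pins, extendability, lowest bins, rounds and the repeated matroid union problems all disappear. The algorithm of [5] has two further features that we do not recover: it works when colors arrive online, and it makes only $O(kn^3)$ oracle calls.

**Decompositions.** The graphic and transversal constructions in Section 4 are those of [6, 8], included for completeness. The difficult case is that of gammoids, for which [8] invokes Kleinberg's results on unsplittable flow [10]. Bérczi, Schwarcz and Yamaguchi [6] showed that, for $\alpha\ge2$, one can have $b=1$ with parts of size at most $2\alpha-2$. They use a local search on forests in the dual transversal matroid, without a polynomial time bound. Leichter, Moseley and Pruhs [12] obtained the same size in polynomial time, by cancelling cycles in a flow and then running a recursion with seven cases.

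We use the forests of [6] and the cycle cancelling of [12]. When cycles are cancelled on the dual side, one selection rule and one count replace both the search and the recursion. No constants $b,c$ work for all binary matroids [13], so Theorem 5 needs some restriction on the matroids.

## 3. Covering Arbitrary Matroids

This section proves Theorem 2 and Corollary 4. The only result we quote is the theorem of Edmonds [7], also used in [5, 8]: *given an independence oracle for a loopless matroid $M$, a partition of its ground set into $\alpha(M)$ independent sets can be computed in polynomial time.*

We record such a partition as a **labeling** of $M$, that is, a map $f:X\to\{0,\dots,\alpha(M)-1\}$ that is not constant on any circuit. The algorithm maintains a labeling $f_i$ of each $M_i$. At all times the **color** of an element $x$ is
$$F(x)=f_1(x)+\dots+f_k(x)\in\{0,\dots,D\},\qquad\text{where } D=\sum_i(\alpha_i-1).$$

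1. Compute initial labelings $f_1,\dots,f_k$ by Edmonds' algorithm.
2. While some color class contains a circuit $C$ of some $M_i$, apply Lemma 6 to $f_i$ and $C$, and replace $f_i$ by the result.
3. Output the color classes.

**Lemma 6.** *Given a labeling $f$ of a matroid $M$ and a circuit $C$ of $M$, one can compute in polynomial time a labeling $f'\ne f$ that arises from $f$ by permuting the labels within $C$.*

*Proof.* For $x\in C$, let $H_x$ be the span of the elements of $X-x$ with label $f(x)$. Since $f$ is a labeling, $x\notin H_x$. Form a digraph on $C$ with an arc $x\to y$ whenever $y\ne x$ and $y\notin H_x$. The two ends of an arc have different labels. Every $x$ has an outgoing arc, for otherwise $H_x$ would contain $C-x$, which spans $x$.

Let $Z$ be a shortest directed cycle. Set $f'(y)=f(x)$ for each arc $x\to y$ of $Z$, and leave all other labels alone. This permutes the labels on $Z$ and changes every one of them.

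Suppose that $f'$ is constant on a circuit $C'$. Then $C'$ contains a vertex $y$ of $Z$, because $f$ is a labeling. Let $x\to y$ be the arc of $Z$ entering $y$, so that $f'$ equals $f(x)$ on $C'$. Note that $x\notin C'$, since $f'(x)\ne f(x)$. Consider any $z\in C'-y$.

- If $z$ is not on $Z$, then $f(z)=f'(z)=f(x)$, so $z\in H_x$.
- If $z$ is on $Z$, then $z\in H_x$, since otherwise the arc $x\to z$ would give a shorter cycle.

Thus $H_x$ contains $C'-y$, which spans $y$. This contradicts $y\notin H_x$, so $f'$ is a labeling. Building the digraph takes at most one oracle call per ordered pair of elements. □

**Lemma 7.** *Step 2 makes at most $nD^2$ iterations.*

*Proof.* The integer $\Phi=\sum_{x\in X}F(x)^2$ lies between $0$ and $nD^2$. Consider an iteration in which the elements of $C$ have color $\gamma$, and let $\delta_x$ be the change in $f_i(x)$. Since labels are permuted within $C$, we have $\sum_{x\in C}\delta_x=0$. So $\Phi$ changes by
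$$\sum_{x\in C}\big((\gamma+\delta_x)^2-\gamma^2\big)=2\gamma\sum_{x\in C}\delta_x+\sum_{x\in C}\delta_x^2=\sum_{x\in C}\delta_x^2>0.\qquad\square$$

*Proof of Theorem 2.* When the algorithm stops, each of the $D+1$ color classes is independent in every $M_i$. A circuit in a dependent class is found by deleting elements as long as the set stays dependent. Since $D<kn$, Lemmas 6 and 7 show that the running time is polynomial. □

*Proof of Corollary 4.* Let $m_i\le c_i\alpha_i$ be the largest size of a part in the decomposition of $M_i$. Then $X$ splits into $m_i$ sets with at most one element in each part, so $\alpha_i\le b_im_i$. Put $B=\prod_ib_i$, and note that $B\ge1+\sum_i(b_i-1)$. Then
$$1+\sum_i(\alpha_i-1)\le1+\sum_i(b_i-1)+\sum_ib_i(m_i-1)\le B\Big(1+\sum_i(m_i-1)\Big).$$
The claimed bounds follow from $m_i\le c_i\alpha_i\le c_i\alpha^*$. □

This completes the proof of the approximation results.

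## 4. Computing Partition Decompositions

This section proves Theorem 5. Throughout, $M$ is the given matroid and $\alpha=\alpha(M)$.

### 4.1. Graphic Matroids Are $(1,2)$-Decomposable

Repeatedly delete a vertex of minimum positive degree, and make its remaining edges a part. The current graph is always a union of $\alpha$ forests, so its non-isolated vertices have average degree below $2\alpha$. Hence each part has fewer than $2\alpha$ edges. On any cycle, the first vertex to be deleted puts two edges of the cycle into one part. So a set with at most one edge in each part is a forest.

### 4.2. Transversal Matroids Are $(1,1)$-Decomposable

Partition $X$ into $\alpha$ independent sets, and match each of them into the other side of the bipartite graph. Group the elements of $X$ by their partners. Each group has at most $\alpha$ elements. Elements of different groups have different partners, so a set with at most one element in each group is matchable.

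### 4.3. Gammoids Are $(1,2)$- and $(2,1)$-Decomposable

As in [8], a gammoid is given by a digraph, a sink $t$ and a set $X$ of sources. A set of sources is independent if its members have arc-disjoint paths to $t$. Parallel arcs are allowed. The version with vertex-disjoint paths reduces to this one by splitting vertices.

Give each source a new entering arc from a new vertex, and identify the source with this arc. Then $X$ is a subset of the arc set $E$. Define a bipartite graph with sides $U$ and $E$ as follows. For each arc $e$ whose head is not $t$, the side $U$ has a vertex $u_e$, adjacent to $e$ and to every arc leaving the head of $e$. The next lemma is the duality of Ingleton and Piff [9].

**Lemma 8.** *A set $S\subseteq X$ is independent if and only if some matching covers $U$ and misses $S$.*

*Proof.* Given arc-disjoint paths starting with the arcs of $S$, match $u_e$ to the successor of $e$ if $e$ is on one of the paths, and to $e$ otherwise. This is a matching that misses $S$.

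Conversely, let $\mu(e)$ be the partner of $u_e$ in such a matching. For each $s\in S$, follow $s,\mu(s),\mu(\mu(s)),\dots$ until an arc enters $t$. Since $\mu$ is injective and misses $S$, no arc occurs twice, whether in one sequence or in two. So the sequences are arc-disjoint walks to $t$, and they contain the required paths. □

We now construct the decomposition.

1. Partition $X$ into $\alpha$ independent sets, and add up the corresponding matchings from Lemma 8. This gives nonnegative integer edge weights whose total is exactly $\alpha$ at each vertex of $U$, at most $\alpha$ at each vertex of $E$, and at most $\alpha-1$ at each vertex of $X$.
2. While the edges of positive weight contain a cycle, alternately raise and lower the weights around it by the same amount until one becomes zero. The totals do not change, and each pass removes an edge. We are left with a forest $W$.
3. If $u\in U$ has only one edge in $W$, that edge has weight $\alpha$. So it is a whole component of $W$, and it misses $X$. Set such components aside, and root every other component at a vertex of $E$.
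4. Each remaining $u\in U$ has a parent and at least one child. If it has exactly one child, keep both of its edges. Otherwise keep only the edges to two of its children, and call $u$ a **fork**.

Let $W'$ be the forest of kept edges on the vertices not set aside. Each vertex of $U$ in $W'$ has degree two. The parts are the nonempty sets $X\cap K$, where $K$ ranges over the components of $W'$.

**Lemma 9.** *A set $S\subseteq X$ with at most one element in each part is independent.*

*Proof.* Root each component of $W'$ afresh at a vertex of $E$, choosing its element of $S$ if it has one. Each vertex of $U$ in $W'$ now has exactly one child, to which we match it. Together with the edges set aside in Step 3, this matching covers $U$ and misses $S$. Apply Lemma 8. □

**Lemma 10.** *Every part has at most $\max(\alpha,2\alpha-2)$ elements.*

*Proof.* Let $K$ be a component of $W'$ with $m$ vertices in $E$. It is a tree in which the vertices of $U$ have degree two, so it has $m-1$ vertices in $U$. A fork is cut off from its parent, so it is the top vertex of its component in the rooting of Step 3. Hence $K$ has at most one fork.

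A vertex of $U$ that is not a fork keeps all of its weight $\alpha$, and a fork keeps weight at least $2$. So the edges of $K$ have total weight $\alpha(m-1)$ if there is no fork, and at least $\alpha(m-2)+2$ if there is one. Counting at the vertices of $E$, this total is at most $\alpha m-|X\cap K|$. Thus $|X\cap K|\le\alpha$ in the first case, and $|X\cap K|\le2\alpha-2$ in the second. □

By Lemmas 9 and 10, the parts form a $(1,2)$-decomposition. Splitting each part into at most two pieces of size at most $\alpha$ gives a $(2,1)$-decomposition.

### 4.4. Laminar Matroids Are $(1,2)$-Decomposable

Here a set $S$ is independent if $|S\cap L|\le\kappa(L)$ for every set $L$ of a laminar family with capacities $\kappa$. Create a vertex for each element, a vertex for each set of the family, and a sink $t$. Join each element by one arc to the smallest set containing it. Join each set $L$ by $\min(\kappa(L),n)$ parallel arcs to the smallest set properly containing it. In both cases use $t$ if there is no such set.

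A path from $x$ to $t$ passes through exactly the sets that contain $x$. So $S$ has arc-disjoint paths to $t$ if and only if it respects all capacities. This presents $M$ as a gammoid, and Section 4.3 applies. Theorem 5 is proved.

## 5. Application to List Coloring

A change of potential also recovers the offline list coloring theorem of [5]. Suppose that each element $x$ must take its color from its own list $\ell_x(0)<\dots<\ell_x(D)$. Renumber the colors so that they are positive integers no larger than $N=n(D+1)$. Run the algorithm of Section 3 with $\ell_x(F(x))$ as the color of $x$, and let
$$\Phi=\sum_x\varphi_x(F(x)),\qquad\varphi_x(s)=\sum_{j=0}^{s-1}\big(\ell_x(j)+\ell_x(j+1)\big).$$

Since the lists are strictly increasing, $\varphi_x(s+\delta)-\varphi_x(s)>2\ell_x(s)\,\delta$ for distinct $s$ and $s+\delta$ in $\{0,\dots,D\}$. In an iteration on a circuit of color $\gamma$, the integer $\Phi$ therefore increases by more than $2\gamma\sum_x\delta_x=0$. As $0\le\Phi\le2nND$, the algorithm stops in polynomial time, with every color class independent in every $M_i$.

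## 6. Conclusion and Open Problems

Once each matroid has been covered separately, a local search on the sum of squared colors combines the covers. Two questions about this search remain.

- Can the circuits be chosen so that it makes only $O(kn^3)$ oracle calls, as the algorithm of [5] does?
- Does a similar potential handle colors that arrive online?
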